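\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Four moments are necessary and sufficient for variable selection at the Gaussian rate in discriminant analysis with mixed variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many observations are needed to identify the continuous variables that are relevant for linear discrimination between several groups, in the presence of binary variables and without a distributional model. Suppose that the $p$ continuous variables have well-conditioned covariances and bounded directional moments of order $r>2$, and that each relevant variable has a discriminant coefficient of size at least $\theta$. Then the minimax sample size is of order $\theta^{-\max\{2,\,r/(r-2)\}}\log p$, whatever the number of relevant variables, and it is attained in polynomial time. Hence four moments give the same rate as the Gaussian location model, and no smaller number does. With second moments alone, no procedure is consistent, even in dimension two.
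\end{abstract}

\noindent\textbf{Keywords:} Variable selection; Discriminant analysis; Mixed variables; Heavy tails; Minimax rate

\noindent\textbf{MSC:} 62H30; 62C20; 62G35

\section{Introduction}

Discrimination from continuous and binary measurements is traditionally based on the location model of Olkin and Tate (1961), in which the continuous variables are Gaussian in each cell of the table formed by the binary ones (Krzanowski 1975). Variable selection was developed within this model (e.g., Daudin 1986, Mahat et al.\ 2007), and so was its high-dimensional theory (Jiang et al.\ 2021). Mbina Mbina et al.\ (2017), building on Nkiet (2012), dispensed with the model. They proved that the relevant continuous variables can be selected consistently, for several groups, as soon as fourth moments are finite. Their result concerns a fixed distribution in a fixed dimension. It does not say how many observations are lost by giving up normality, nor whether the order four plays any real role. For Gaussian data, sharp sample sizes are known in regression (Wainwright 2009) and, under an irrepresentability condition, in discriminant analysis (Kolar and Liu 2015, Gaynanova and Kolar 2015). Their order is $\theta^{-2}\log p$, where $p$ is the number of variables and $\theta$ is the smallest relevant coefficient. Zhang (2013) and Ndaoud and Tsybakov (2020) obtained related results for correctly specified linear models. Without a model and under weak moments, the tools known to us lose a power of the number $s$ of relevant variables. Robust sparse estimators have Euclidean error of order $(s\log p/n)^{1/2}$ (e.g., Lugosi and Mendelson 2019), so thresholding them is guaranteed to work only for $n\gtrsim s\theta^{-2}\log p$. Even on the true set of variables, least squares can have a bias of order $s/n$ (see Chang et al.\ 2023), because a group indicator is not a linear function of the variables plus independent noise.

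We prove here that, with moments of order $r>2$, the minimax sample size for exact selection is of order
\[
\theta^{-\gamma}\log p,\qquad \gamma=\max\Big\{2,\frac{r}{r-2}\Big\},
\]
with no further dependence on $s$. For $s$ variables of strength $\theta\asymp s^{-1/2}$, four moments thus give the Gaussian order $s\log p$, where thresholding a robust estimator gives $s^2\log p$. Section 2 sets out the framework. In Section 3 we estimate the components of the criterion of Mbina Mbina et al.\ (2017), with exponential confidence, by a median over overlapping windows. Section 4 gives the selection method and its sample size. Section 5 contains the matching lower bound and the exact moment condition for consistency in fixed dimension. The proofs are collected in Section 6. Several ingredients come from earlier work: clipping and medians of means (Bubeck et al.\ 2013, Devroye et al.\ 2016), removal of bias by products of independent estimates (Robins et al.\ 2008, Kong and Valiant 2018), recursive gradient estimates (Nguyen et al.\ 2017), the capped $\ell_1$ penalty (Zhang 2013), and approximate inverses obtained by convex programming (Javanmard and Montanari 2014). The difficulty addressed here is that robust estimates are biased, so that their errors add up over the $s$ variables, whereas unbiased estimates have tails too heavy for a search among $p$ variables.

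\section{Statement of the problem}

We observe $n$ independent copies of $(X,U,Z)$. The vector $X\in\R^p$, $p\ge2$, contains the continuous variables, $U\in\{1,\dots,M\}$ is the cell determined by the binary variables, and $Z\in\{1,\dots,q\}$, $q\ge2$, is the group. Write $I=\{1,\dots,p\}$, $p_m=P(U=m)$ and $p_{\ell|m}=P(Z=\ell\mid U=m)$. Let $\mu_m$ and $V_m$ be the mean and the covariance matrix of $X$ given $U=m$, and let $\mu_{\ell,m}=\E(X\mid Z=\ell,U=m)$. We always suppose that $p_m>0$ and that $V_m$ is invertible. The discriminant directions in cell $m$ span the same space as the vectors
\[
\beta^{\ell m}=p_{\ell|m}V_m^{-1}(\mu_{\ell,m}-\mu_m),\qquad 1\le \ell\le q.
\]
Let $\beta$ be the $p\times qM$ matrix with these columns, and $\beta_j$ its $j$-th row. The set to be estimated, as in Mbina Mbina et al.\ (2017), is
\[
I_1=\{j\in I:\ \beta_j\neq0\}.
\]

We denote by $\|\cdot\|$ the Euclidean or Frobenius norm, by $\|\cdot\|_\infty$ the largest absolute entry and by $\|\cdot\|_\op$ the operator norm. For a random array $W$ we put $\|W\|_{L^2}=(\E\|W\|^2)^{1/2}$. Fix $\kappa\ge1$ and $r>2$. For $0<\theta\le1$, let $\mathcal P_r(p,\theta)$ be the set of laws of $(X,U,Z)$ such that:

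\medskip
\textit{(A1)} $p_m\ge1/\kappa$ and $\langle u,V_mu\rangle\ge\|u\|^2/\kappa$ for all $m$ and all $u\in\R^p$;

\smallskip
\textit{(A2)} $\E\big(|\langle u,X-\mu_m\rangle|^r\mid U=m\big)\le\|u\|^r$ for all $m$ and all $u\in\R^p$;

\smallskip
\textit{(A3)} $\|\beta_j\|_\infty\ge\theta$ for all $j\in I_1$.
\medskip

\noindent The constant $1$ in (A2) only fixes the scale of $X$. In fixed dimension, (A2) with $r=4$ is, after rescaling, the assumption of Mbina Mbina et al.\ (2017). The shape of the law of $X$ and its covariance may depend on the cell and on the group. No irrepresentability condition, and no sparsity of $V_m^{-1}$, is assumed. The eigenvalues of $V_m$ lie in $[1/\kappa,1]$. Since $\beta^{\ell m}$ is the least squares coefficient of $\mathbf 1_{\{Z=\ell\}}$ on $X$ in cell $m$, we have $\langle\beta^{\ell m},V_m\beta^{\ell m}\rangle\le p_{\ell|m}$. Therefore
\begin{equation}\label{size}
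\|\beta\|\le b_0:=\sqrt{\kappa M},\qquad |I_1|\le b_0^2\theta^{-2}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $(r,\kappa,M,q)$ and may change from line to line. We do not study the dependence on these four parameters.

For $K\subset I$, let $P_K$ be the coordinate projection on $K$. Let $Q_{K|m}$ be the inverse of the $K\times K$ block of $V_m$, completed by zeros, and put $\Pi_{K|m}=\Id-V_mQ_{K|m}$. The criterion of Mbina Mbina et al.\ (2017) can then be written as
\begin{equation}\label{crit}
\xi_K=\sum_{m=1}^Mp_m^2\sum_{\ell=1}^q\|\Pi_{K|m}V_m\beta^{\ell m}\|^2 ,
\end{equation}
and it vanishes exactly when $I_1\subset K$. From now on we omit $m$. The operators $V$, $Q_K$ and $\Pi_K$ act on a $p\times qM$ matrix column by column, the version for cell $m$ being used on the column $(\ell,m)$. We shall use the elementary facts
\begin{equation}\label{alg}
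\|Q_K\|_\op\le\kappa,\qquad Q_KVP_K=P_KVQ_K=P_K,\qquad \Pi_KVP_K=P_K\Pi_K=0 .
\end{equation}
The $K^c\times K^c$ block $S_K$ of $\Pi_KV$ is the inverse of the same block of $V^{-1}$. So it is symmetric, with eigenvalues in $[1/\kappa,1]$.

\section{Estimating the criterion}

Since $\mathcal P_r(p,\theta)\subset\mathcal P_4(p,\theta)$ for $r\ge4$, we suppose in Sections 3 and 4, and in the corresponding proofs, that $2<r\le4$. Thus $\gamma=r/(r-2)\ge2$. We put $\rho=(1-1/(2\kappa))^{1/2}$.

\subsection{Clipped estimators}

We first eliminate the means. A \emph{record} consists of two observations from each cell. If $(X,Z)$ and $(X',Z')$ are those from cell $m$, we attach to the column $(\ell,m)$ the pair
\[
x=(X-X')/\sqrt2,\qquad y=(\mathbf 1_{\{Z=\ell\}}-\mathbf 1_{\{Z'=\ell\}})/\sqrt2 .
\]
Then $\E(xx^T)=V_m$ and $\E(xy)=V_m\beta^{\ell m}$. Given the cells of all observations, the records are i.i.d. By (A1) and Chebyshev's inequality, $n\ge C$ observations provide at least $n/(8\kappa)$ records with probability at least $0.99$. It is therefore enough to count records.

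Fix a column. For $f=\alpha y+\langle a,x\rangle$, with $\alpha\in\R$ and $a\in\R^p$, put $\sigma(f)=|\alpha|+\|a\|$. Then $\E|f|^r\le(2\sigma(f))^r$. Given a \emph{level} $\eta\in(0,1]$, let $[f]$ be $f$ clipped at $\pm\sigma(f)\eta^{-1/(r-2)}$. We denote by $\widehat E(f)$ the average of $x[f]$ over a batch of records; it estimates $\E(xf)$.

In view of (\ref{crit}), we need to estimate vectors of the form $\Pi_K\E(xf)$. Instead of inverting an empirical covariance matrix, we use the recursion
\begin{equation}\label{rec}
g_0=\widehat E(f),\qquad g_{i+1}=g_i+\widehat E\big(-\langle P_Kg_i,x\rangle\big),
\end{equation}
in which every step uses a new batch. The influence of the $i$-th batch decreases geometrically with $i$.

\subsection{Median over sliding windows}

A median of independent runs of (\ref{rec}) would cost the product of the length of a run and the number of runs. Letting the runs overlap replaces this product by a sum. Let $\eta\in(0,1]$, $\delta\in(0,1/2]$ and $u\in\R^p$. Put $\eta'=c\eta$, with $c$ small. Let $h$ be the least integer such that $\rho^h\le\eta'$, or $h=0$ if $K=\varnothing$. Let $w$ be the least odd integer above $C\log(1/\delta)$, with $C$ large. Take $w+h$ batches of $\lceil\eta'^{-\gamma}\rceil$ records each. For $t=1,\dots,w$, run (\ref{rec}) at level $\eta'$ on the batches $t,t+1,\dots,t+h$, and compute $\langle u,g_h\rangle$. The median of these $w$ numbers is called the \emph{median estimate with accuracy $\eta$}.

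\begin{Prop}\label{prop1}
Assume (A1), (A2) and $|K|\le\eta^{-2}$. With probability at least $1-\delta$, the median estimate differs from $\langle u,\Pi_K\E(xf)\rangle$ by at most $\eta\,\sigma(f)\|u\|$. It uses at most $C\eta^{-\gamma}\log(1/(\eta\delta))$ records, and at most $C\eta^{-\gamma}\log(1/\delta)$ records if $K=\varnothing$.
\end{Prop}

Below we compute at most $Cp^2$ median estimates in all, each with $\delta=cp^{-2}$. We choose $c$ so that the probability that any of them fails is at most $0.001$. Estimates that belong to the same step of the method are computed from the same records, and different steps use new records.

\section{Selection of variables}

Let $\theta_0$ be a small constant. The class $\mathcal P_r(p,\theta)$ grows when $\theta$ decreases, so we may suppose that $\theta\le\theta_0$. We describe the method for $\theta\ge p^{-2}$. The case $\theta<p^{-2}$ is much simpler and is treated in Section \ref{pfthm1}.

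\subsection{Enlarging a set of variables}

The main step takes a set $K$ and a bound $b$ on $\|P_{K^c}\beta\|$, and returns a set for which this bound is smaller by a power of $\theta$. It keeps two estimates of the least squares gradient. The first, $G_i$, is nearly unbiased. The second, $H_i$, is accurate in every entry, and serves only to correct the rare entries of $G_i$ that are far off. Let $C_0$ and $C_1$ be large constants, and put
\begin{equation}\label{par}
\lambda=\frac{\theta}{64\kappa\sqrt{qM}},\qquad n_i=\big\lceil C_1\theta^{-\gamma}(1+\rho^i\log p)\big\rceil .
\end{equation}
Outside the median estimates, all clipping is done at level $\theta^{9/10}$. The arrays $g_i$, $G_i$, $H_i$ and $A_i$ are $p\times qM$ matrices.

\medskip
\noindent\textit{(a) Initialization.} Let $h$ be the least integer with $\rho^h\le\theta$. In every column, run (\ref{rec}) with $f=y$ and batches of sizes $n_0,\dots,n_h$. Abort as soon as $\|P_Kg_i\|>C_0\rho^i$ for some $i\le h$. Put $A_0=0$ and $G_0=P_{K^c}g_h$. Let $H_0$ consist of the median estimates of the entries of $\Pi_KV\beta$, with accuracy $\lambda/2$.

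\medskip
\noindent\textit{(b) Iteration.} Let $k$ be the largest integer with $\rho^{2k}\ge\theta^{1/15}$. Let $F_i$ be the union of $K$ and of the rows in which $A_i$ has an entry larger than $\theta/2$ in absolute value. For $i=0,\dots,k-1$:
\begin{itemize}
\item[1.] Form $\widehat G_i$ from $G_i$ by keeping the rows in $K$, and projecting each other entry on the interval of radius $2\lambda$ centred at the corresponding entry of $H_i$.
\item[2.] Put $A_{i+1}=\mathcal S_i(A_i+\widehat G_i)$. Here $\mathcal S_i$ keeps the rows in $F_i$ and applies $v\mapsto\mathrm{sign}(v)(|v|-4\lambda)_+$ to the other entries. Abort if $\|A_{i+1}-A_i\|>C_0b\rho^i$.
\item[3.] For each column $a$ of $A_{i+1}-A_i$, take $f=-\langle a,x\rangle$. Obtain the corresponding column of $G_{i+1}$ by adding to that of $G_i$ the estimate $\widehat E(f)$ from $n_i$ new records. Obtain $H_{i+1}$ from $H_i$ in the same way, adding instead the median estimates of the entries of $\E(xf)=\Pi_\varnothing\E(xf)$ with accuracy
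\[
\eta_i=\frac{(1-\sqrt\rho)\lambda}{2C_0b_0}\,\rho^{-i/2}\le1 .
\]
\end{itemize}
The output is $K'=F_k$, or $K'=K$ if the computation was aborted.

\begin{Prop}\label{prop2}
The constants $C_0$, $C_1$ and $\theta_0$ can be chosen so that the following holds for $p^{-2}\le\theta\le\theta_0$ and every law in $\mathcal P_r(p,\theta)$. Suppose that $|K\setminus I_1|\le16\theta^{-2}$, $\|P_{K^c}\beta\|\le b$ and $\theta^{3/4}\le b\le b_0$. Then, with probability at least $0.99$,
\[
\|P_{K'^c}\beta\|\le\theta^{1/20}b\qquad\text{and}\qquad|K'\setminus I_1|\le|K\setminus I_1|+\theta^{-2}.
\]
The number of records used is at most $C\theta^{-\gamma}\log p$.
\end{Prop}

\subsection{Estimation of $I_1$}

The method has three steps. If one of them is not defined, we put $\widehat I_1=\varnothing$.

\medskip
\noindent\textit{Step 1.} Starting from the empty set, apply the enlargement $16$ times, with $b=b_0\theta^{t/20}$ for $t=0,\dots,15$. Call the result $K$.

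\medskip
\noindent\textit{Step 2.} In each cell, form the matrix $\widehat S$ of median estimates of the entries of $S_K$, with accuracy $\lambda$. For $j\notin K$, let $u_j\in\R^{K^c}$ minimize $\|u\|$ subject to
\begin{equation}\label{qp}
\|u\|_1\le2\kappa\theta^{-1/2},\qquad\|\widehat Su-e_j\|_\infty\le3\kappa\theta^{1/2},
\end{equation}
where $e_j$ is the $j$-th basis vector. From new records, compute the median estimates of $\langle u_j,\Pi_KV\beta^{\ell m}\rangle$ with accuracy $\lambda$. Add $j$ to $K$ if one of these $qM$ estimates exceeds $\theta/2$ in absolute value. Call the result $K^+$.

\medskip
\noindent\textit{Step 3.} For $j\in K^+$, compute the median estimates of the $j$-th row of $\Pi_{K^+\setminus\{j\}}V\beta$, with accuracy $\lambda$. Let $\widehat I_1$ be the set of those $j$ for which one of them exceeds $\theta/(2\kappa)$ in absolute value.

\subsection{Consistency}

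\begin{Theorem}\label{thm1}
Let $r>2$ and $\gamma=\max\{2,r/(r-2)\}$. There is a constant $C=C(r,\kappa,M,q)$ such that, for all $p\ge2$, $0<\theta\le1$ and $n\ge C\theta^{-\gamma}\log p$,
\[
\inf_{P\in\mathcal P_r(p,\theta)}P\big(\widehat I_1=I_1\big)\ge\frac34 .
\]
The estimator is computable in time polynomial in $(n,p)$ and does not use $|I_1|$.
\end{Theorem}

A majority vote over disjoint subsamples reduces the error probability to any $\delta$, at the cost of a factor $C\log(2/\delta)$ in the sample size. Selection is therefore uniformly consistent whenever $n\theta^\gamma/\log p\to\infty$. The proof uses nothing about $y$ except its moment of order $r$, so it also applies to the support of the best linear predictor of a general response. The constants are large, and no claim is made about small samples.

\section{Necessity of the moment conditions}

The sample size in Theorem \ref{thm1} cannot be improved, even if $|I_1|$ is known and the groups differ only by a translation.

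\begin{Theorem}\label{thm2}
For each $r>2$ there are $\kappa_r,c>0$ with the following property. Let $\kappa\ge\max(M,\kappa_r)$, $p\ge6$, $\theta\le1/36$ and $2\le s\le\min\{p/2,(18\theta)^{-2}\}$. Suppose that an estimator equals $I_1$ with probability at least $3/4$ under every law in $\mathcal P_r(p,\theta)$ with $|I_1|=s$. Then
\[
n\ge c\,\theta^{-2}\log p\qquad\text{and}\qquad n\ge c\,\theta^{-r/(r-2)}\log p .
\]
The first inequality remains true if success is required only for those laws that follow the Gaussian location model.
\end{Theorem}

Thus the minimax sample size is of order $\theta^{-\gamma}\log p$. Equivalently, the smallest coefficients that can be selected are of order
\[
\Big(\frac{\log p}{n}\Big)^{\min\{1/2,\;1-2/r\}} .
\]
Giving up the location model costs only a constant factor if and only if $r\ge4$.

The exponent $\gamma$ tends to infinity as $r$ decreases to $2$. The next result describes this endpoint in the setting of Mbina Mbina et al.\ (2017), where the law is fixed and $n\to\infty$. Its proof adapts an argument of Dembo and Peres (1994) for hypotheses about a mean.

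\begin{Theorem}\label{thm3}
Fix $p\ge2$, and let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing. There exist estimators such that $P(\widehat I_1=I_1)\to1$ for every law with $\E\big(\|X\|^2\varphi(\|X\|)\big)<\infty$ if and only if $\varphi$ is unbounded.
\end{Theorem}

\section{Proofs}

\subsection{Some useful results}

The three lemmas concern a single column. We call $z=\widehat E(f)-\E(xf)$ the \emph{error} of $\widehat E(f)$. When $f$ depends on earlier records, Lemma \ref{lem1} is applied conditionally on them.

\begin{Lemma}\label{lem1}
At level $\eta$, with $\sigma=\sigma(f)$, we have $\|\E x(f-[f])\|\le C\sigma\eta$ and, for all $u\in\R^p$,
\[
\E\big(\langle u,x\rangle[f]\big)^2\le C\eta^{2-\gamma}\sigma^2\|u\|^2,\qquad
\E\big|\langle u,x\rangle[f]\big|^r\le C\eta^{-\gamma}\sigma^r\|u\|^r .
\]
Consequently, for a batch of $\nu$ records and any nonrandom matrix $T$,
\begin{equation}\label{l2}
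\|Tz\|_{L^2}\le C\sigma\Big(\eta\|T\|_\op+\|T\|\sqrt{\eta^{2-\gamma}/\nu}\Big).
\end{equation}
\end{Lemma}

\begin{proof}
By homogeneity, take $\sigma=\|u\|=1$. Put $\tau=\eta^{-1/(r-2)}$. Since $2<r\le4$,
\[
|f-[f]|\le\tau^{2-r}|f|^{r-1},\qquad [f]^2\le\tau^{4-r}|f|^{r-2},\qquad|[f]|^r\le\tau^r .
\]
By H\"older's inequality and (A2), $\E(|\langle u,x\rangle|^a|f|^{r-a})\le C$ for $0\le a\le r$. The three bounds follow from $\tau^{2-r}=\eta$, $\tau^{4-r}=\eta^{2-\gamma}$ and $\tau^r=\eta^{-\gamma}$. For (\ref{l2}), bound the mean of $Tz$ by the first, and the variance of each of its coordinates by the second.
\end{proof}

\begin{Lemma}\label{lem2}
Let $z_0,z_1,\dots$ be the errors of the successive estimates in (\ref{rec}). Then
\begin{equation}\label{id}
g_h-\Pi_K\E(xf)=\Pi_K\sum_{i=0}^hz_i+VQ_KP_Kg_h .
\end{equation}
There is $c>0$ such that, if $\eta+\sqrt{|K|\eta^{2-\gamma}/\nu}\le c$ for every batch size $\nu$, then $\|P_Kg_i\|_{L^2}\le C\sigma(f)\rho^{2i}$ for all $i$.
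\end{Lemma}

\begin{proof}
We have $g_{i+1}=g_i-VP_Kg_i+z_{i+1}$. By (\ref{alg}), $\Pi_Kg_{i+1}=\Pi_Kg_i+\Pi_Kz_{i+1}$. Since $g_h=\Pi_Kg_h+VQ_KP_Kg_h$, this gives (\ref{id}). Next, $\|P_K-P_KVP_K\|_\op\le1-1/\kappa$. For $c$ small, (\ref{l2}) gives $\|P_Kz_{i+1}\|_{L^2}\le\|P_Kg_i\|_{L^2}/(2\kappa)$ and $\|P_Kg_0\|_{L^2}\le C\sigma(f)$. Hence $\|P_Kg_{i+1}\|_{L^2}\le\rho^2\|P_Kg_i\|_{L^2}$.
\end{proof}

For an array $A$ and $t\ge0$, let $\ex_t(A)$ be the Euclidean norm of the array obtained by replacing each entry $v$ of $A$ by $(|v|-t)_+$. This is the distance from $A$ to the $\|\cdot\|_\infty$-ball of radius $t$. Therefore
\begin{equation}\label{sub}
\ex_0(A)=\|A\|,\qquad\ex_{t+t'}(A+A')\le\ex_t(A)+\ex_{t'}(A').
\end{equation}

\begin{Lemma}\label{lem3}
Let $z_0,\dots,z_l$ be the errors of $\widehat E(f_0),\dots,\widehat E(f_l)$, computed at level $\eta=\theta^{9/10}$ from new batches of sizes $n_0,\dots,n_l$. Suppose that each $f_i$ is determined by earlier records and satisfies $\sigma(f_i)\le a\rho^i$. Let $T$ be a nonrandom $p\times p$ matrix, and suppose that $a\le B$ and $\|T\|_\op\le B$. If $C_1$ is large enough, depending on $B$, then
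\[
\Big\|\ex_{\lambda/2}\Big(T\sum_{i\le l}z_i\Big)\Big\|_{L^2}\le C_B\,a\big(\theta^{9/10}+\theta^{11/10}\|T\|\big)+\theta .
\]
\end{Lemma}

\begin{proof}
By Lemma \ref{lem1}, the conditional means of the $Tz_i$ have total norm at most $C_Ba\eta$. By (\ref{sub}) it remains to treat the centred sum. Put $t=\lambda/2$ and $L=\log p$, and fix a row $u$ of $T$. A record of batch $i$ contributes $\zeta=n_i^{-1}\langle u,x\rangle[f_i]$ minus its conditional mean. Split $\zeta$ according to whether $|\zeta|\le t/(100L)$ or not, and centre both parts. Summing over the records gives the final values $M'$ and $M''$ of two martingales.

The increments of the first are bounded by $e=t/(50L)$. Since $\eta^{2-\gamma}\le\theta^{2-\gamma}$, the sum of their conditional variances is at most
\[
C_B\theta^{2-\gamma}\sum_i\frac{\rho^{2i}}{n_i}\le\frac{C_B\theta^2}{C_1L}\le v:=\frac{t^2}{100L}
\]
for $C_1$ large. Under these two conditions, the inequality of Freedman (1975) states that $P(|M'|>\omega)\le2\exp\{-\omega^2/(2v+2e\omega/3)\}$. For $\omega\ge t$ this is at most $2\exp(-30L\omega/t)$. Integrating gives $\E(|M'|-t)_+^2\le t^2p^{-30}\le\theta^2/p$.

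For the second martingale, we use the orthogonality of its increments and the bound $\zeta^2\mathbf 1_{\{|\zeta|>t/(100L)\}}\le(100L/t)^{r-2}|\zeta|^r$. With Lemma \ref{lem1} and $n_i\ge\theta^{-\gamma}\rho^iL$, this gives
\[
\E M''^2\le C\Big(\frac L\theta\Big)^{r-2}\eta^{-\gamma}a^r\|u\|^r\sum_i\rho^{ri}n_i^{1-r}
\le C_B\,a^2\|u\|^2\eta^{-\gamma}\theta^{\gamma(r-1)+2-r}.
\]
Since $\gamma(r-1)=r+\gamma$, we have $\eta^{-\gamma}\theta^{\gamma(r-1)+2-r}=\theta^{2+\gamma/10}\le\theta^{11/5}$. Now use $(|M'+M''|-t)_+\le(|M'|-t)_++|M''|$ and sum over the rows of $T$.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

Take $\sigma(f)=\|u\|=1$. At level $\eta'$, with batch size $\nu\ge\eta'^{-\gamma}$, we have $\sqrt{\eta'^{2-\gamma}/\nu}\le\eta'$. As $|K|\le\eta^{-2}$, Lemma \ref{lem2} applies if $\eta'/\eta$ is small enough. By (\ref{id}), the error of window $t$ is $\sum_{i=0}^h\varepsilon_{t,i}$. Here $\varepsilon_{t,i}=\langle u,\Pi_Kz_i\rangle$, except that the term $\langle u,VQ_KP_Kg_h\rangle$, which vanishes if $K=\varnothing$, is added to $\varepsilon_{t,h}$. The variable $\varepsilon_{t,i}$ depends only on the batches $t,\dots,t+i$. By (\ref{l2}), Lemma \ref{lem2} and the choice of $h$,
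\[
\|\varepsilon_{t,i}\|_{L^2}\le C\eta'\rho^i .
\]

Call the interval $\{t,\dots,t+i\}$ \emph{bad} if $|\varepsilon_{t,i}|>(1-\sqrt\rho)\eta\rho^{i/2}$. By Chebyshev's inequality, an interval of length $l$ is bad with probability at most $\alpha\rho^l$, where $\alpha=C(\eta'/\eta)^2$. These events are independent for disjoint intervals. If no bad interval starts at $t$, the error of window $t$ is at most $\eta$.

Suppose that the median has error larger than $\eta$. Then at least $w/2$ indices $t\le w$ start a bad interval. Take the first such index and a bad interval starting there. Then take the first such index after the end of that interval, and continue in the same way. This produces disjoint bad intervals that cover all these indices, so their lengths $l_1,l_2,\dots$ have sum at least $w/2$. A given family of this kind is bad with probability at most
\[
\prod_j\alpha\rho^{l_j}\le\rho^{w/4}\prod_j\alpha\rho^{l_j/2}.
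\]
Each $t\le w$ starts at most one interval of the family. Summing over all families, the probability of failure is therefore at most
\[
\rho^{w/4}\Big(1+\alpha\sum_{l\ge1}\rho^{l/2}\Big)^w\le\rho^{w/8}\le\delta,
\]
provided that $\eta'/\eta$ is a small enough constant and $w\ge C\log(1/\delta)$. The number of records is $(w+h)\lceil\eta'^{-\gamma}\rceil$. \qed

\subsection{Proof of Proposition \ref{prop2}}

The constants are chosen in the order $C_0$, $C_1$, $\theta_0$. In this proof $C$ does not depend on $C_0$ or $C_1$, whereas $C'$ may. Since $h,k\le C\log p$, and since $\sum_i\eta_i^{-\gamma}\le C'\theta^{-\gamma}$, the bound on the number of records follows from (\ref{par}) and Proposition \ref{prop1}.

Put $J=K\cup I_1$, $D=I_1\setminus K$ and $\Delta=\beta-Q_KV\beta$. By (\ref{size}) and (A3),
\[
|J|\le(b_0^2+16)\theta^{-2}\le\lambda^{-2},\qquad|D|\le b^2\theta^{-2}.
\]
The matrix $\Delta$ vanishes outside the rows $J$ and equals $\beta$ outside the rows $K$. By (\ref{alg}), $\Delta=(\Id-Q_KV)P_{K^c}\beta$, so $\|\Delta\|\le Cb$. Also $V\Delta=\Pi_KV\beta$, which vanishes on the rows $K$.

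\medskip
\noindent\textit{The error of $G_i$.} Let $z_l$ be the matrices of errors of the clipped estimates in (a), and $z'_l$ those in (b). Let $R=VQ_KP_Kg_h$. We set all errors after an abort to zero, and also $R$ if (a) aborts. Thus $\|R\|\le\kappa C_0\theta$. Put
\[
N_i=P_{K^c}\Big(\Pi_K\sum_{l\le h}z_l+R\Big)+\sum_{l<i}z'_l .
\]
By (\ref{id}), as long as there is no abort,
\begin{equation}\label{G}
G_i=V(\Delta-A_i)+N_i .
\end{equation}
Define
\[
\Delta_i=\Delta+Q_JN_i,\qquad d_i=\|A_i-\Delta_i\|,\qquad
\chi_i=\ex_\lambda(P_DN_i)+\ex_\lambda(Q_JN_i)+\ex_\lambda(VQ_JN_i).
\]
Let $T$ be one of $P_D$, $Q_J$ and $VQ_J$. Then $T=TP_J$ and $\|T\|_\op\le\kappa$. Since $P_JP_{K^c}=P_D$,
\[
TN_i=TP_D\Pi_K\sum_{l\le h}z_l+TP_DR+T\sum_{l<i}z'_l .
\]
Apply Lemma \ref{lem3} to each column of the two sums. In the first, the abort rule allows $a=2C_0$, and $\|TP_D\Pi_K\|\le C\sqrt{|D|}\le Cb/\theta$. In the second, it allows $a=C_0b$, and $\|T\|\le C\sqrt{|J|}\le C/\theta$. Using (\ref{sub}) and $b\ge\theta^{3/4}$, we obtain, for $C_1$ large and $\theta_0$ small,
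\begin{equation}\label{chi}
\|\chi_i\|_{L^2}\le C'\big(\theta^{9/10}+\theta^{1/10}b\big)\le\theta^{1/15}b\qquad(0\le i\le k).
\end{equation}

\medskip
\noindent\textit{One iteration.} Let $\Omega_i$ be the event that $A_i$, $G_i$ and $H_i$ are computed without abort, and that all median estimates used so far satisfy the bound of Proposition \ref{prop1}. We work on $\Omega_i$. First,
\[
\|H_i-V(\Delta-A_i)\|_\infty\le\frac\lambda2+\sum_{l<i}\eta_lC_0b\rho^l\le\lambda .
\]
Hence each interval used to form $\widehat G_i$ contains the interval of radius $\lambda$ around the corresponding entry of $V(\Delta-A_i)$, and is contained in the one of radius $3\lambda$. Write $\widehat G_i=V(\Delta-A_i)+\widehat N_i$. By (\ref{G}), $\widehat N_i=N_i$ on the rows $K$. On the other rows, entry by entry,
\[
|\widehat N_i|\le3\lambda,\qquad|\widehat N_i-N_i|\le(|N_i|-\lambda)_+ .
\]
Put $W_i=\widehat N_i-VQ_JN_i$. By (\ref{alg}), $W_i=\widehat N_i-N_i$ on the rows $J$. Therefore
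\begin{equation}\label{W}
\|P_JW_i\|+\ex_{4\lambda}(P_{J^c}W_i)\le\chi_i .
\end{equation}
Next, (\ref{sub}) gives
\begin{equation}\label{exA}
\ex_\lambda(A_i-\Delta)\le d_i+\chi_i .
\end{equation}
A row in the symmetric difference $F_i\triangle J$ lies outside $K$, where $\Delta=\beta$. By (A3) and the definition of $F_i$, it contains an entry of $A_i-\Delta$ of absolute value at least $\theta/2$. As $\lambda\le\theta/4$, (\ref{exA}) implies
\begin{equation}\label{F}
|F_i\triangle J|^{1/2}\le4(d_i+\chi_i)/\theta .
\end{equation}

We now compare $\mathcal S_i(\Delta_i+W_i)$ with $\Delta_i$, which vanishes outside the rows $J$. In a row $j\in J$, their entries differ by at most $|W_i|+4\lambda\mathbf 1_{\{j\notin F_i\}}$. In a row $j\notin J$, they differ by at most $(|W_i|-4\lambda)_++4\lambda\mathbf 1_{\{j\in F_i\}}$. By (\ref{W}), (\ref{F}) and the value of $\lambda$,
\[
\|\mathcal S_i(\Delta_i+W_i)-\Delta_i\|\le\chi_i+4\lambda\sqrt{qM|F_i\triangle J|}\le\chi_i+\frac{d_i+\chi_i}{4\kappa}.
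\]
On the other hand,
\[
A_i+\widehat G_i=\Delta_i+W_i+(\Id-V)(A_i-\Delta_i).
\]
The map $\mathcal S_i$ is $1$-Lipschitz, and $\|\Id-V\|_\op\le1-1/\kappa$. So, for $i<k$,
\begin{equation}\label{step}
\|A_{i+1}-\Delta_i\|\le\Big(1-\frac3{4\kappa}\Big)d_i+2\chi_i,\qquad\|A_{i+1}-A_i\|\le2d_i+2\chi_i .
\end{equation}

\medskip
\noindent\textit{Contraction.} We have $\Delta_{i+1}-\Delta_i=Q_Jz'_i$. By (\ref{l2}), its $L^2$ norm given the earlier records is at most
\[
C\big(\theta^{9/10}+C_1^{-1/2}\big)\|A_{i+1}-A_i\|\le\frac{\|A_{i+1}-A_i\|}{8\kappa}
\]
for $C_1$ large and $\theta_0$ small. The event $\Omega_i$ is determined by those records and contains $\Omega_{i+1}$. Put $v_i=\|d_i\mathbf 1_{\Omega_i}\|_{L^2}$. Then (\ref{step}) and (\ref{chi}) give
\[
v_{i+1}\le\rho^2v_i+3\theta^{1/15}b .
\]
Since $P_KN_0=0$,
\[
d_0\le\|\Delta\|+\kappa\|P_DN_0\|\le Cb+\kappa\big(\lambda\sqrt{qM|D|}+\chi_0\big),
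\]
and so $v_0\le Cb$. As $\theta^{1/15}\le\rho^{2i}$ for $i\le k$, we conclude that
\begin{equation}\label{geo}
\|(d_i+\chi_i)\mathbf 1_{\Omega_i}\|_{L^2}\le Cb\rho^{2i}\qquad(0\le i\le k).
\end{equation}

\medskip
\noindent\textit{Conclusion.} Lemma \ref{lem2} applies to (a), because $\theta^{9/10}+\sqrt{|K|\theta^2/C_1}$ is small. By Chebyshev's inequality, (a) aborts with probability at most $CC_0^{-2}\sum_i\rho^{2i}$. By (\ref{step}) and (\ref{geo}), the probability that $\Omega_i$ holds and iteration $i$ aborts is at most $CC_0^{-2}\rho^{2i}$. Hence
\[
P(\Omega_k^c)\le CC_0^{-2}+0.001\le0.005
\]
for $C_0$ large.

On $\Omega_k$, let $j\in I_1\setminus F_k$. In the column where $\beta_j$ is largest in absolute value, the entry of $A_k-\Delta$ has absolute value at least $\|\beta_j\|_\infty-\theta/2\ge\lambda+\|\beta_j\|_\infty/4$. By (\ref{exA}) and (\ref{F}), with $\Gamma=4\sqrt{qM}(d_k+\chi_k)$,
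\[
\|P_{F_k^c}\beta\|\le\Gamma,\qquad|F_k\setminus J|\le\Gamma^2\theta^{-2}.
\]
By (\ref{geo}) and the definition of $k$, $\|\Gamma\mathbf 1_{\Omega_k}\|_{L^2}\le C\theta^{1/15}b$. Therefore $P(\Omega_k\cap\{\Gamma>\theta^{1/20}b\})\le C\theta^{1/30}$. For $\theta_0$ small, this is at most $0.005$ and $\theta^{1/20}b\le1$. Both assertions follow. \qed

\subsection{Proof of Theorem \ref{thm1}}\label{pfthm1}

Suppose first that $p^{-2}\le\theta\le\theta_0$. Apply Proposition \ref{prop2} sixteen times, each time conditionally on the earlier records. With probability at least $0.84$, Step 1 returns a set $K$ such that
\[
\|P_{K^c}\beta\|\le b_0\theta^{4/5},\qquad|K\cup I_1|\le(b_0^2+16)\theta^{-2}\le\lambda^{-2}.
\]
By (A3), each column of $P_{K^c}\beta$ then has $\ell_1$ norm at most $\|P_{K^c}\beta\|^2/\theta\le b_0^2\theta^{3/5}$. We work on the event that all later median estimates satisfy their bounds.

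Fix a cell and $j\notin K$. Let $u$ minimize $\frac12\langle u,S_Ku\rangle-\langle u,e_j\rangle+\sqrt\theta\|u\|_1$. The optimality conditions give $\|S_Ku-e_j\|_\infty\le\sqrt\theta$. Comparison with the zero vector gives
\[
\frac{\|u\|^2}{2\kappa}+\sqrt\theta\|u\|_1\le\|u\| .
\]
Hence $\|u\|\le2\kappa$ and $\|u\|_1\le2\kappa\theta^{-1/2}$. Since $\|\widehat S-S_K\|_\infty\le\theta$, the vector $u$ satisfies (\ref{qp}). It follows that $u_j$ exists, that $\|u_j\|\le2\kappa$, and that $\|S_Ku_j-e_j\|_\infty\le5\kappa\sqrt\theta$. By (\ref{alg}) and the symmetry of $S_K$,
\[
\big|\langle u_j,\Pi_KV\beta^{\ell m}\rangle-\beta_j^{\ell m}\big|
=\big|\langle S_Ku_j-e_j,P_{K^c}\beta^{\ell m}\rangle\big|\le5\kappa b_0^2\theta^{11/10}\le\frac\theta4
\]
for $\theta_0$ small. The median estimate adds an error of at most $2\kappa\lambda\le\theta/32$. By (A3), $K^+=K\cup I_1$.

Now let $j\in K^+$. As $\beta$ vanishes outside the rows $K^+$, (\ref{alg}) shows that the $j$-th entry of $\Pi_{K^+\setminus\{j\}}V\beta^{\ell m}$ equals $\beta_j^{\ell m}$ times a diagonal entry of $S_{K^+\setminus\{j\}}$. That diagonal entry lies in $[1/\kappa,1]$. The estimation error is at most $\lambda<\theta/(2\kappa)$, so Step 3 returns $I_1$. The whole method uses at most $C\theta^{-\gamma}\log p$ records. Including the event that too few records are available, it fails with probability less than $1/4$. It involves only averages, medians and the convex quadratic programs (\ref{qp}), so it runs in polynomial time.

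Suppose now that $\theta<p^{-2}$. In each column, compute median estimates $\widehat V$ and $\widehat v$ of the entries of $V$ and $\E(xy)$, with $K=\varnothing$ and accuracy $\epsilon\theta$, where $\epsilon$ is a small constant. Their errors in operator norm and in Euclidean norm are at most $p\epsilon\theta\le\epsilon\sqrt\theta$. Put $a=\widehat V^{-1}\widehat v$ and $u_j=\widehat V^{-1}e_j$. These vectors have norm at most $C$, and
\[
\|a-\beta^{\ell m}\|\le C\epsilon\sqrt\theta,\qquad\|Vu_j-e_j\|\le C\epsilon\sqrt\theta .
\]
With $f=y-\langle a,x\rangle$,
\[
a_j+\langle u_j,\E(xf)\rangle=\beta_j^{\ell m}+\langle Vu_j-e_j,\beta^{\ell m}-a\rangle ,
\]
and the last term is at most $C\epsilon^2\theta$ in absolute value. Take a new median estimate of $\langle u_j,\E(xf)\rangle$, with $K=\varnothing$ and accuracy $\epsilon\theta$. For $\epsilon$ small, we obtain every entry of $\beta$ to within $\theta/4$, and thresholding at $\theta/2$ gives $I_1$. By Proposition \ref{prop1}, this again uses at most $C\theta^{-\gamma}\log p$ records. \qed

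\subsection{Proof of Theorem \ref{thm2}}

Let $U$ be uniform and independent of $(X,Z)$. Let $P(Z=1)=1/2$, the other groups being equally likely. Put $v=(e_1+\dots+e_{s-1})/\sqrt{s-1}$. For $\tau\ge1$, $0<\alpha\le1/2$ and $s\le j\le p$, define a law $P_j$ by
\[
X=c_r\big(\mathbf 1_{\{Z=1\}}v+\varepsilon\big),\qquad
\varepsilon\sim(1-\tau^{-r})N(0,\Id)+\tau^{-r}N\big(0,\tau^2(\Id+\alpha ve_j^T+\alpha e_jv^T)\big),
\]
with $\varepsilon$ independent of $Z$. For unit $u$, the moment $\E|\langle u,\varepsilon\rangle|^r$ is bounded by a constant that depends only on $r$. So (A2) holds for some $c_r\in(0,1]$. The covariance of $\varepsilon$ is $a\,\Id+t(ve_j^T+e_jv^T)$, where
\[
a=1-\tau^{-r}+\tau^{2-r}\in[1,2],\qquad t=\alpha\tau^{2-r}\le1/2 .
\]
Hence (A1) holds with $\kappa_r=2/c_r^2$. All columns of $\beta$ are proportional to
\[
\beta^{1m}=\frac{av-te_j}{4c_r\{a(a+1/4)-t^2\}},
\]
whose denominator lies in $(0,18]$. If $t=18\theta$, then every nonzero entry of $\beta^{1m}$ is at least $\theta$ in absolute value, because $s\le(18\theta)^{-2}$. In that case $P_j\in\mathcal P_r(p,\theta)$ and $I_1=\{1,\dots,s-1,j\}$.

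Let $P_0$ be the law obtained with $\alpha=0$. By convexity, the Kullback--Leibler divergence of $P_j$ from $P_0$ is at most $-\frac12\tau^{-r}\log(1-\alpha^2)\le\tau^{-r}\alpha^2$. By Fano's inequality, any estimator has, for some $j$, error probability at least
\[
1-\frac{n\tau^{-r}\alpha^2+\log2}{\log(p-s+1)} .
\]
Since $p-s+1\ge\max(4,\sqrt p)$, an error probability of at most $1/4$ requires $n\ge\tau^r\alpha^{-2}(\log p)/8$. The choice $\tau=1$, $\alpha=18\theta$ gives the first inequality, and then every $P_j$ follows the Gaussian location model. The choice $\alpha=1/2$, $\tau^{2-r}=36\theta$ gives the second. \qed

\subsection{Proof of Theorem \ref{thm3}}

Suppose that $\varphi$ is unbounded, and put $\epsilon_n=n^{-1/4}+1/\varphi(n^{1/8})$, so that $\epsilon_n\to0$. The matrix $\beta$ is a smooth function of the expectations of finitely many variables $W$ with $|W|\le1+\|X\|^2$. Split each of them according to whether $\|X\|\le n^{1/8}$ or not. This shows that its empirical mean has expected absolute error at most
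\[
2n^{-1/4}+2\E\big((1+\|X\|^2)\mathbf 1_{\{\|X\|>n^{1/8}\}}\big)=O(\epsilon_n).
\]
The empirical version $\widehat\beta$ of $\beta$ therefore satisfies $\|\widehat\beta-\beta\|=O_P(\epsilon_n)$, and $\{j:\|\widehat\beta_j\|>\sqrt{\epsilon_n}\}$ is consistent.

Suppose now that $\varphi$ is bounded, so that all laws with finite second moments are allowed, and that a consistent sequence of estimators exists. Take $(U,Z)$ as in the preceding proof. For $k\le\infty$, let $P_k$ be the law given by
\[
X=\mathbf 1_{\{Z=1\}}e_1+\varepsilon+\sum_{l=1}^k\omega_l\big(e_1+(-1)^le_2\big).
\]
Here $\varepsilon\sim N(0,\Id)$, and $\omega_l$ is symmetric with three values, variance $2^{-\lceil l/2\rceil}$ and $P(\omega_l\ne0)=\pi_l$. All these variables are independent. Every $P_k$ has finite second moments, and $2\in I_1$ exactly when the first two coordinates of $X$ are correlated. This is the case for odd $k$, but not for $k=\infty$.

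We choose the $\pi_l$ inductively. Suppose that $k$ is odd and that $\pi_1,\dots,\pi_k$ are fixed. By consistency, there is $\nu_k\ge k$ such that, with $\nu_k$ observations from $P_k$, the estimator contains $2$ with probability at least $3/4$. We require $\pi_l\le2^{-l}/(4\nu_k)$ for all $l>k$. Each $\pi_l$ is subject to finitely many such conditions. Samples of size $\nu_k$ from $P_k$ and $P_\infty$ can then be coupled so that they coincide with probability at least $3/4$. Under $P_\infty$, the estimator thus contains the irrelevant variable $2$ with probability at least $1/2$ for infinitely many sample sizes. This contradicts consistency. \qed

\end{document}
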